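# Typical validity and typical failure of strong duality with super efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu asserted that, under convexity and Slater assumptions, a super minimizer of a set-valued problem is a super maximizer of four dual problems. The assertion is false, and we determine when it is at least typically true. Let the objective space $Y$ be a Banach space or a separable Fréchet space, ordered by a nonzero closed convex cone with a bounded base. Let the set of feasible objective values range over the bounded closed, the weakly compact, or the compact convex sets. If $Y$ is, respectively, normable, a reflexive Banach space, or finite dimensional, then for the typical value set, in the sense of Baire category, both Mond–Weir theorems hold at every super minimizer of every convexlike problem with a bounded objective and a Slater point. In all other cases the typical value set has super minimizers, and none of them is a super maximizer of any dual that attains all super minimal values.

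**Keywords:** Super efficiency, set-valued optimization, strong duality, Baire category, normability, reflexivity.

**MSC:** 90C29, 90C46, 46A55, 54E52.

## 1. Introduction

Super efficiency is a form of proper efficiency which requires all trade-offs to be uniformly bounded. It is due to Borwein and Zhuang [2] in normed spaces and to Zheng [14] in locally convex spaces. For set-valued problems, Mehra [8] and Xia and Qiu [12] proved under generalized convexity that a super minimizer is a maximizer of the Lagrange dual.

One would like the dual solution to be properly efficient as well. Sach, Kim and Lee [10] refuted several such claims for multiobjective programs and gave conditions under which they hold. Sach and Tuan [11] gave sufficient conditions for Benson proper efficiency and set-valued maps. Yu [13, Theorems 3.4, 3.10, 3.15, 3.21], motivated by spaces that are not normable, stated that a super minimizer is a super maximizer of four duals. The proof needs a single neighborhood of zero for all dual feasible points, whereas weak duality supplies one for each point. In view of [10], it is not surprising that counterexamples exist. They leave open whether the failure is exceptional, and whether another dual would avoid it.

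We answer both questions when the objective space $Y$ is a Banach space or a separable Fréchet space, for every nonzero closed convex cone with a bounded base. Problems are classified by their sets of feasible objective values, and "typical" refers to Baire category among these sets.

| Convex value sets | Typical validity exactly when $Y$ is |
|---|---|
| bounded and closed | normable |
| weakly compact | a reflexive Banach space |
| compact | finite dimensional |

Validity means that both Mond–Weir theorems of [13] hold at all super minimizers of all convexlike problems with that value set, a bounded objective and a Slater point. In the remaining cases strong duality typically fails at *every* super minimizer, for *every* dual in the same ordered space that attains all super minimal values. In Banach spaces the failure is worse than any prescribed modulus. It is also different from the failure found in [10]: in a separable Banach space with a solid cone, the Benson version of the Mond–Weir theorems is typically valid in all three classes. We know of no earlier results of this kind for super efficiency.

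The study of typical convex sets goes back to Klee [7]; see [4, 5] for later work in Hilbert spaces. Our positive results adapt the averaging and residuality arguments of renorming theory [1, 6], although no smooth norm is needed.

Section 2 fixes the notation and reduces the question to the value set. Section 3 contains the positive and negative theorems and the resulting dichotomy.

## 2. Notations and preliminaries

Let $Y$ be a real Fréchet space and $C\ne\{0\}$ a closed convex cone in $Y$ with a bounded base. Fix $e\in Y^*$ such that $\Theta=\{c\in C:e(c)=1\}$ is a bounded base of $C$, and fix $c_0\in\Theta$. For $f\in Y^*$ put $m(f)=\inf f(\Theta)$, and let
$$C^+=\{f:m(f)\ge0\},\qquad \Theta^{st}=\{f:m(f)>0\}.$$
We write $\operatorname{cone}S=\{\lambda s:\lambda\ge0,\ s\in S\}$. When $Y$ is a Banach space, $B$ is its closed unit ball and $e$ is scaled so that $\Theta\subset B$. Then $m$ is $1$-Lipschitz.

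**Definition 2.1** ([2, 14]). A point $\bar y\in S\subset Y$ is a *super maximizer* of $S$, written $\bar y\in\operatorname{SuMax}(S)$, if for each neighborhood $V$ of $0$ there is a neighborhood $W$ of $0$ with
$$\operatorname{cl}\operatorname{cone}(S-\bar y)\cap(C-W)\subset V.$$
The set of *super minimizers* is $\operatorname{SuMin}(S)=-\operatorname{SuMax}(-S)$.

**Lemma 2.2** (see [12, 14]). *Let $\bar y\in S\subset Y$.*

(i) *$\bar y\in\operatorname{SuMax}(S)$ if and only if $\operatorname{cone}(S-\bar y)\cap(\Theta+V)=\emptyset$ for some neighborhood $V$ of $0$. In that case $\operatorname{cl}\operatorname{cone}(S-\bar y)\cap C=\{0\}$.*

(ii) *If $S+C$ is convex, then $\bar y\in\operatorname{SuMin}(S)$ if and only if $\bar y$ minimizes some $f\in\Theta^{st}$ on $S$.*

**Lemma 2.3** ([3]). *Let $A$ be a closed convex subset of a Banach space $Y$. Let $b\in A$, $g\in Y^*$ and $\alpha,\lambda>0$, with $g(b)\le\inf g(A)+\alpha$. Then some $y\in A$ with $\|y-b\|\le\alpha/\lambda$ minimizes on $A$ some $g'\in Y^*$ with $\|g'-g\|\le\lambda$.*

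In particular, every nonempty bounded closed convex subset of a Banach space has super minimizers.

Let $X,Z$ be locally convex spaces and $K\subset Z$ a pointed closed convex cone with nonempty interior and dual cone $K^+$. Given $F:X\to2^Y$ and $G:X\to2^Z$, consider
$$\text{(SOP)}\qquad C\text{-minimize } F(x)\quad\text{subject to}\quad G(x)\cap(-K)\ne\emptyset .$$
Put $M=\bigcup_xF(x)\times G(x)$. The *value set* of (SOP) is
$$A=\{u:(u,v)\in M\text{ for some }v\in-K\}.$$
We call (SOP) *regular* if $M+C\times K$ is convex and $M$ meets $Y\times(-\operatorname{int}K)$. A regular problem satisfies the hypotheses of [13] at every super minimizer. Every nonempty convex set $A$ is the value set of a regular problem: take $F\equiv A$, $G\equiv\{-1\}$ and $K=\mathbb R_+$.

Fix $\bar c\in C\setminus\{0\}$. The four duals of [13] maximize over the following sets, in which $(u,v)$ ranges over $M$.

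- Let $T:Z\to Y$ be continuous and linear, with $T(K)\subset C$ and $u+Tv\in\operatorname{SuMin}\{y+Tz:(y,z)\in M\}$. The points $u+Tv$ form the *Lagrange–Wolfe* set $S_1$. The points $u$ for which also $Tv\in C$ form the *Mond–Weir* set $S_2$.
- Let $(u,v)$ minimize $(f,z^*)\in\Theta^{st}\times K^+$ on $M$. The points $u+z^*(v)\bar c$ with $f(\bar c)=1$ form the *mixed Lagrange–Wolfe* set $S_3$. The points $u$ with $z^*(v)\ge0$ form the *mixed Mond–Weir* set $S_4$.

The strong duality theorems of [13] assert that $\operatorname{SuMin}(A)\subset\operatorname{SuMax}(S_i)$. Define
$$D(A)=\{s\in Y: g(s)\le\inf g(A)\text{ for some }g\in\Theta^{st}\},$$
and note that $D(A)-C=D(A)$. The next lemma restates the standard multiplier rule and weak duality.

**Lemma 2.4.** *If (SOP) is regular, then $\operatorname{SuMin}(A)\subset S_i\subset D(A)$ for $i=1,\dots,4$.*

*Proof.* The set $A+C=\{y:(y,0)\in M+C\times K\}$ is convex. Hence any $\bar y\in\operatorname{SuMin}(A)$ minimizes some $f\in\Theta^{st}$ with $f(\bar c)=1$. Choose $\bar z\in-K$ with $(\bar y,\bar z)\in M$. The scalar multiplier theorem gives $z^*\in K^+$ with $z^*(\bar z)=0$ and $f(y)+z^*(z)\ge f(\bar y)$ on $M$. Taking $T=z^*(\cdot)\bar c$, we see that $\bar y$ lies in all four sets.

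If $u+Tv\in S_1$, Lemma 2.2 gives $g\in\Theta^{st}$ with $g(u+Tv)\le g(y+Tz)$ on $M$. For $z\in-K$ the right side is at most $g(y)$. Thus $S_1\subset D(A)$. Finally, $S_2\subset S_1-C$, and the operator $T=z^*(\cdot)\bar c/f(\bar c)$ gives $S_3\subset S_1$ and $S_4\subset S_2$. ∎

**Definition 2.5.** Let $A\subset Y$ be nonempty and bounded.

(i) $A$ is *dualizable* if $\bar y\in\operatorname{SuMax}(S)$ whenever
$$\bar y\in\operatorname{SuMin}(A),\qquad \bar y\in S\subset D(A),\qquad \sup e(S)<\infty. \tag{2.1}$$

(ii) $A$ is *nowhere dualizable* if $\operatorname{SuMin}(A)\ne\emptyset$ and $\bar y\notin\operatorname{SuMax}(\operatorname{SuMin}(A)\cap O)$ for every $\bar y\in\operatorname{SuMin}(A)$ and every neighborhood $O$ of $\bar y$.

Taking $S=\operatorname{SuMin}(A)$ shows that the two properties exclude each other.

**Lemma 2.6.** *Let (SOP) be regular, with a bounded value set $A$.*

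(i) *If $A$ is dualizable and $F(X)$ is bounded, then $\operatorname{SuMin}(A)\subset\operatorname{SuMax}(S_i)$ for $i=2,4$, and also for $i=3$ when $\bar c\in\operatorname{int}C$.*

(ii) *If $A$ is nowhere dualizable, then $\operatorname{SuMin}(A)\cap\operatorname{SuMax}(S)=\emptyset$ for every $S\supset\operatorname{SuMin}(A)$, in particular for $S_1,\dots,S_4$.*

*Proof.* For (i), by Lemma 2.4 we need only bound $e$ above on $S_i$. The sets $S_2$ and $S_4$ lie in $F(X)$. Fix $a\in A$. A point $u+z^*(v)\bar c$ of $S_3$ satisfies $z^*(v)\le f(a-u)$. If $\bar c\in\operatorname{int}C$, then $\{f\in C^+:f(\bar c)=1\}$ is equicontinuous, so $z^*(v)$ is bounded above.

Part (ii) holds because a super maximizer of a set is a super maximizer of each subset containing it. ∎

Let $\mathfrak B(Y)$ be the family of nonempty bounded closed convex subsets of $Y$. For a neighborhood $V$ of $0$, two sets are *$V$-close* if each lies in the other plus $V$. This defines the Hausdorff topology on $\mathfrak B(Y)$, which is completely metrizable. In a Banach space it is given by the Hausdorff distance $d_H$.

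**Definition 2.7.** A closed subfamily $\mathcal A\subset\mathfrak B(Y)$ is *admissible* if it contains all segments, all sets $\operatorname{cl}(A+\lambda A')$ with $A,A'\in\mathcal A$ and $\lambda\in\mathbb R$, and all nonempty closed convex subsets of its members. A property holds for the *typical* $A\in\mathcal A$ if it holds outside a meager subset of the Baire space $\mathcal A$.

The family $\mathfrak B(Y)$ is admissible, and so are its subfamilies of compact and of weakly compact sets. The last family is closed by Grothendieck's criterion: a set that lies within every $V$ of some weakly compact set is relatively weakly compact.

## 3. Strong duality

We first show that total failure already occurs with a linear objective and one quadratic constraint.

**Example 3.1.** Let $X=\ell^2$, $Y=\ell^1$, $C=\ell^1_+$, $K=\mathbb R_+$, and
$$F(x)=\{(2^{-n}x_n)_n\},\qquad G(x)=\{\|x\|^2-1\}.$$
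The problem is regular, and $\Theta^{st}=\{f\in\ell^\infty:\inf f_n>0\}$. The super minimizers of $A$ are the points
$$y(f)=-\frac{(4^{-n}f_n)_n}{N(f)},\qquad N(f)=\Big(\sum_n4^{-n}f_n^2\Big)^{1/2},\qquad f\in\Theta^{st}.$$
Let $N(f)=1$, $\bar y=y(f)$ and $s>0$. Obtain $f^j\in\Theta^{st}$ from $f$ by changing its $j$th coordinate to $2^js$. Then
$$y(f^j)-\bar y\longrightarrow\big(1-(1+s^2)^{-1/2}\big)(-\bar y)\in C\setminus\{0\}.$$
Since $s$ can be arbitrarily small, $A$ is nowhere dualizable by Lemma 2.2(i). All four strong duality theorems of [13] therefore fail at every super minimizer.

### 3.1. Bounded value sets in Banach spaces

In this subsection $Y$ is a Banach space. For a nonempty bounded set $A$ define
$$\Delta_A(f,g)=\inf(f+g)(A)-\inf f(A)-\inf g(A).$$
This quantity is unchanged by taking the closure of $A$. For $r>0$ we have $\Delta_{A+rA'}=\Delta_A+r\Delta_{A'}$, and
$$|\Delta_A(f,g)-\Delta_{A'}(f,g)|\le2(\|f\|+\|g\|)\,d_H(A,A'). \tag{3.1}$$
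If $\bar y$ minimizes $f$ on $A$ and $g(s)\le\inf g(A)$, then evaluating $f+g$ at $\bar y$ gives
$$0\le\Delta_A(f,g)\le g(\bar y-s). \tag{3.2}$$
We shall also use the continuous function
$$\kappa(a,b)=\sqrt{1+a^2}+\sqrt{1+b^2}-\sqrt{4+(a+b)^2},$$
which is positive for $a\ne b$. The infimum of the empty set is $+\infty$.

**Lemma 3.2.** *Let $A$ be nonempty and bounded, with $A+C$ convex. Suppose that for every $k\in\mathbb N$*
$$\delta_k(A):=\inf\{\Delta_A(f,g):\|f\|=\|g\|=1,\ m(f)-m(g)\ge1/k\}>0.$$
*Then $A$ is dualizable.*

*Proof.* Let $\bar y$ and $S$ satisfy (2.1), and choose $\tau>0$ with $e(s-\bar y)\le\tau$ on $S$. For some $k$, the point $\bar y$ minimizes an $f$ with $\|f\|=1$ and $m(f)\ge2/k$. Choose $\varepsilon>0$ with
$$\varepsilon\le1/k,\qquad \varepsilon\|e\|\le1/2,\qquad 2\tau\varepsilon<\delta_k(A).$$

Suppose that $\operatorname{cone}(S-\bar y)$ meets $\Theta+\varepsilon B$. Since $e\ge1/2$ on the latter set, we have $s-\bar y=t(\theta+v)$ with $s\in S$, $\theta\in\Theta$, $\|v\|\le\varepsilon$ and $0<t\le2\tau$. Take $g\in\Theta^{st}$ with $\|g\|=1$ and $g(s)\le\inf g(A)$. By (3.2),
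$$0\le\Delta_A(f,g)\le t(\varepsilon-m(g)).$$
Hence $m(g)\le1/k$ and $\Delta_A(f,g)\le2\tau\varepsilon<\delta_k(A)$, a contradiction. Lemma 2.2(i) completes the proof. ∎

**Theorem 3.3** (Strong Duality). *Let $Y$ be a Banach space.*

(i) *There is $U\in\mathfrak B(Y)$ such that $A+rU$ is dualizable for every $r>0$ and every nonempty bounded $A$ with $A+C$ convex.*

(ii) *The typical $A\in\mathfrak B(Y)$ is dualizable.*

*Proof.* The function $n(f)=\|f\|-m(f)$ is sublinear and weak$^*$ lower semicontinuous, with $0\le n(f)\le2\|f\|$. Hence
$$\psi(f)=\sqrt{\|f\|^2+n(f)^2}$$
is sublinear and weak$^*$ lower semicontinuous too. By the bipolar theorem, the bounded closed convex set
$$U=\{y:f(y)\ge-\psi(f)\text{ for all }f\in Y^*\}$$
satisfies $\inf f(U)=-\psi(f)$.

If $\|f\|=\|g\|=1$, then $\|f+g\|\le2$ and $n(f+g)\le n(f)+n(g)$, so
$$\Delta_U(f,g)\ge\kappa(n(f),n(g)).$$
Here $n(f),n(g)\in[0,2]$ and $n(g)-n(f)=m(f)-m(g)$. Compactness of $[0,2]^2$ gives $\delta_k(U)>0$. Since $\delta_k(A+rU)\ge r\delta_k(U)$, Lemma 3.2 proves (i).

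The family $\{A\in\mathfrak B(Y):\delta_k(A)>0\}$ is open by (3.1). It is dense because it contains all sets $\operatorname{cl}(A+rU)$. Intersecting over $k$ proves (ii). ∎

Thus, for a regular problem with a bounded objective in a Banach space, replacing $F$ by $F+rU$ makes both Mond–Weir theorems true, however small $r$ is.

**Remark 3.4.** The Lagrange–Wolfe dual cannot be added to this conclusion. Let $\dim Y\ge2$ and let $A\in\mathfrak B(Y)$ have an interior point, as the typical member does. After a translation, $rB\subset A$ for some $r>0$. Put $K=\mathbb R_+$, $F(x)=(1+x)A$ and $G(x)=\{x\}$ for $x\in[-1,1]$, with empty values elsewhere. This problem is regular, has a bounded objective, and has value set $A$.

Let $a$ minimize $f\in\Theta^{st}$ on $A$, let $\theta\in\Theta$, and put $t=-f(a)/f(\theta)\ge r\|f\|/f(\theta)$. For $Tv=vt\theta$, the function $f(y+Tv)$ is minimized on $M$ at $(2a,1)$. So $2a+t\theta\in S_1$. The open cone $\Theta^{st}$ has a nonzero boundary point, at which $m$ vanishes. By Lemma 2.3 we can choose $f$ arbitrarily near that point, and so make $t$ arbitrarily large. Lemma 2.2(i) gives $\operatorname{SuMax}(S_1)=\emptyset$.

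### 3.2. Smaller classes in Banach spaces

In a normed space, $\bar y\in\operatorname{SuMax}(S)$ means that $\operatorname{dist}(s-\bar y,C)\ge\gamma\|s-\bar y\|$ on $S$ for some $\gamma>0$. The next theorem rules out this estimate, and any prescribed nonlinear substitute for it.

**Theorem 3.5** (Failure with Any Modulus). *Let $Y$ be a Banach space and $\mathcal A$ an admissible family none of whose members has an interior point. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. Then, for the typical $A\in\mathcal A$, every $\bar y\in\operatorname{SuMin}(A)$ is a limit of points $y\in\operatorname{SuMin}(A)\setminus\{\bar y\}$ satisfying*
$$\operatorname{dist}(y-\bar y,C)<\omega(\|y-\bar y\|). \tag{3.3}$$
*In particular, the typical $A\in\mathcal A$ is nowhere dualizable.*

*Proof.* The last assertion follows from the first with $\omega(t)=t^2$, because super minimizers exist by Lemma 2.3.

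Let $\Phi_k=\{f:\|f\|=1,\ m(f)\ge2/k\}$. Let $\mathcal N_k$ consist of the sets $A\in\mathcal A$ with the following property: whenever $\bar y$ minimizes some $f\in\Phi_k$ on $A$, there is $y\in\operatorname{SuMin}(A)$ with $0<\|y-\bar y\|<1/k$ satisfying (3.3). Every super minimizer minimizes a member of $\Phi_k$ for all large $k$. It therefore suffices to show that each $\mathcal N_k$ has dense interior.

*Step 1: the perturbation.* Fix $k$, $A_0\in\mathcal A$ and $0<\delta<1/(3k^2)$. Choose $0<\varepsilon\le1/(2k)$ with $(k+1)\varepsilon\delta<\omega(\delta/2)$, and put
$$\rho=\varepsilon^2\delta/14,\qquad \sigma=\rho/k,\qquad C_\varepsilon=\operatorname{cone}(\Theta+\varepsilon B).$$
If $f\in\Phi_k$ and $d\in t(\Theta+\varepsilon B)$ with $t\ge0$, then $f(d)\ge t/k$, $\|d\|\le2t$ and $\operatorname{dist}(d,C)\le t\varepsilon$. Hence
$$f(d)\le\|d\|\le2kf(d),\qquad \operatorname{dist}(d,C)\le k\varepsilon f(d)\qquad(d\in\operatorname{cl}C_\varepsilon). \tag{3.4}$$

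The symmetric set $H=\operatorname{cl}(A_0-A_0+[-c_0,c_0])$ belongs to $\mathcal A$, so it has no interior point. Choose $w\notin H$ with $\|w\|\le\rho$, and an integer $N$ with $N\operatorname{dist}(w,H)>4k\delta$. Define
$$Q=(\operatorname{cl}C_\varepsilon)\cap2k\delta B\cap N(H+[-w,w]),\qquad A_1=\operatorname{cl}(A_0+Q).$$
Then $0\in Q$, both $Q$ and $A_1$ belong to $\mathcal A$, and $d_H(A_0,A_1)\le2k\delta$. Since $\delta$ can be arbitrarily small, it remains to show that every $A\in\mathcal A$ with $d_H(A,A_1)<\sigma$ belongs to $\mathcal N_k$.

Let $\bar y$ minimize $f\in\Phi_k$ on such a set $A$. Choose $a\in A_0$ and $q\in Q$ with $\|\bar y-a-q\|<\sigma$. As $A_0\subset A_1$, we have $f(a)+f(q)\le\inf f(A_0)+2\sigma$. Thus $0\le f(q)\le2\sigma$, and (3.4) gives
$$f(a)\le\inf f(A_0)+2\sigma,\qquad \|\bar y-a\|\le5k\sigma. \tag{3.5}$$
Replacing $w$ by $-w$ changes neither $Q$ nor $\operatorname{dist}(w,H)$, so we may assume $f(w)\le0$. Put $u=w-\rho c_0$. Then $\|u\|\le2\rho$ and $f(u)\le-2\sigma$.

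*Step 2: there is $d\in Q$ with $f(d)=\delta$ and $a+d+u\notin A_0+C_\varepsilon$.* Start from $d_0=\delta c_0/f(c_0)\in[0,c_0]\subset H$. Suppose that $d_j\in C_\varepsilon$ and $f(d_j)=\delta$. If $a+d_j+u\notin A_0+C_\varepsilon$, stop. Otherwise write
$$a+d_j+u=a'+d',\qquad a'\in A_0,\quad d'\in C_\varepsilon .$$
By (3.5) and $f(u)\le-2\sigma$, we have $0\le f(d')\le\delta$. So there is $s\in[0,k\delta/2]\subset[0,1]$ such that $d_{j+1}=d'+sc_0\in C_\varepsilon$ satisfies $f(d_{j+1})=\delta$. Moreover,
$$d_{j+1}-d_j=w+(a-a')+(s-\rho)c_0\in w+H.$$

If the process reached $d_N$, then $d_N-d_0\in N(w+H)$, and so $\|d_N-d_0\|>4k\delta$. This is impossible, since each $d_j$ has norm at most $2k\delta$ by (3.4). The process therefore stops at some $j<N$. The point $d=d_j$ lies in $H+j(w+H)\subset N(H+[-w,w])$, and hence in $Q$.

*Step 3: a super minimizer near $\bar y+d$.* The convex set $A_0+C_\varepsilon$ has interior points. So there is $g$ with $\|g\|=1$ and
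$$g(a+d+u)\le\inf g(A_0+C_\varepsilon).$$
Then $g\ge0$ on $C_\varepsilon$. Consequently $m(g)\ge\varepsilon$ and $\inf g(A_0+C_\varepsilon)=\inf g(A_1)$.

Since $a+d\in A_1$, there is $b\in A$ with $\|b-a-d\|<\sigma$. It satisfies
$$g(b)\le\inf g(A_1)+2\rho+\sigma\le\inf g(A)+4\rho .$$
Lemma 2.3 with $\lambda=\varepsilon/2$ gives $y\in A$ with $\|y-b\|\le8\rho/\varepsilon$ which minimizes a functional $g'$ with $m(g')\ge\varepsilon/2$. Thus $y\in\operatorname{SuMin}(A)$, and
$$\|y-\bar y-d\|\le8\rho/\varepsilon+\sigma+5k\sigma\le14\rho/\varepsilon=\varepsilon\delta .$$
Together with (3.4), this yields $\delta/2\le\|y-\bar y\|\le3k\delta<1/k$ and
$$\operatorname{dist}(y-\bar y,C)\le(k+1)\varepsilon\delta<\omega(\delta/2)\le\omega(\|y-\bar y\|).$$
Hence $A\in\mathcal N_k$. ∎

For Benson proper efficiency, the notion used in [11], the outcome can be the opposite.

**Theorem 3.6** (Benson Strong Duality). *Let $Y$ be a separable Banach space, let $\operatorname{int}C\ne\emptyset$, and let $\mathcal A$ be admissible. For the typical $A\in\mathcal A$, condition (2.1) implies*
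$$\operatorname{cl}\operatorname{cone}(S-C-\bar y)\cap C=\{0\}.$$

*Proof.* Fix $c_1\in\operatorname{int}C$ and a dense sequence $(x_i)$ in $Y$. The set $\Gamma=\{g\in C^+:g(c_1)=1\}$ is bounded. Let $\mathcal G_{ik}$ consist of those $A\in\mathcal A$ for which
$$\inf\{\Delta_A(f,g):f,g\in\Gamma,\ |f(x_i)-g(x_i)|\ge1/k\}>0.$$
This family is open by (3.1). The set $U_i=\{\alpha c_1+\beta x_i:\alpha^2+\beta^2\le1\}$ belongs to $\mathcal A$, and $\Delta_{U_i}(f,g)=\kappa(f(x_i),g(x_i))$ for $f,g\in\Gamma$. So $\mathcal G_{ik}$ contains $A+rU_i$ for all $A\in\mathcal A$ and $r>0$, and is therefore dense.

Let $A$ belong to every $\mathcal G_{ik}$, assume (2.1), and choose $f\in\Gamma\cap\Theta^{st}$ minimized at $\bar y$. Suppose that $\lambda_n(s_n-\bar y)\to c\in C\setminus\{0\}$, with $s_n\in S-C$ and $\lambda_n\ge0$. Since $e(c)>0$ and $e$ is bounded above on $S-C$, we have $\liminf\lambda_n>0$. Choose $g_n\in\Gamma$ with $g_n(s_n)\le\inf g_n(A)$. By (3.2),
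$$g_n(c)+\lambda_n\Delta_A(f,g_n)\le g_n\big(c-\lambda_n(s_n-\bar y)\big)\longrightarrow0 .$$
Both terms on the left are nonnegative, so $g_n(c)\to0$ and $\Delta_A(f,g_n)\to0$. The second limit forces $g_n(x_i)\to f(x_i)$ for all $i$. As $\Gamma$ is bounded, $g_n(c)\to f(c)>0$, a contradiction. ∎

**Remark 3.7.** Every infinite-dimensional separable Banach space has a solid closed convex cone with a bounded base, for example $\{y:\|y\|\le e(y)\}$ with $\|e\|>1$. Theorems 3.5 and 3.6 then both apply to the typical compact convex value set. For regular problems with a bounded objective and such a value set, every super minimizer is a Benson proper maximizer of both Mond–Weir duals, and none is a super maximizer.

### 3.3. Spaces that are not normable

Lemma 2.3 is not available here, since a bounded closed convex subset of a Fréchet space may have no support points [9]. We use instead the familiar small-slice argument for generic well-posedness.

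Let $\mathcal A$ be admissible. Fix continuous seminorms $p_1\le p_2\le\cdots$ such that the sets $\{p_k\le1\}$ form a base of neighborhoods of $0$. For $\alpha>0$ define the slice
$$\operatorname{Sl}(A,f,\alpha)=\{y\in A:f(y)\le\inf f(A)+\alpha\}.$$

**Lemma 3.8.** *Let $A_0\in\mathcal A$, $f\in Y^*$ and $q\in Y$ satisfy $f(q)<\inf f(A_0)$, and let $O$ be a neighborhood of $q$. Then $A_1=\operatorname{cl}\operatorname{conv}(A_0\cup\{q\})$ belongs to $\mathcal A$, and there is $\alpha>0$ such that $\operatorname{Sl}(A,f,\alpha)\subset O$ for all $A$ in a neighborhood of $A_1$.*

*Proof.* For any $a\in A_0$ we have
$$A_0\subset A_1\subset A_0+[0,q-a], \tag{3.6}$$
so $A_1\in\mathcal A$. Choose an absolutely convex neighborhood $V$ of $0$ with $q+2V\subset O$, and $\lambda_0>0$ with $\lambda_0(A_0-q)\subset V$. Put
$$\gamma=\inf f(A_0)-f(q),\qquad \alpha=\gamma\lambda_0/3,\qquad V'=V\cap\{|f|\le\alpha\}.$$
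Every $A$ sufficiently near $A_1$ is $V'$-close to $\operatorname{conv}(A_0\cup\{q\})$. For such $A$, let $y\in\operatorname{Sl}(A,f,\alpha)$. Then $f(y)\le f(q)+2\alpha$. Write $y=q+\lambda(a'-q)+v$ with $a'\in A_0$, $\lambda\in[0,1]$ and $v\in V'$. We get $\lambda\gamma\le3\alpha$, so $\lambda\le\lambda_0$ and $y\in q+2V$. ∎

**Lemma 3.9.** *If $Y$ is separable and not normable, then $\operatorname{SuMin}(A)$ is dense in $A$ for the typical $A\in\mathcal A$.*

*Proof.* We first show that a fixed $f\in\Theta^{st}$ attains its minimum on the typical $A$. Given $A_0\in\mathcal A$ and $t>0$, choose $a\in A_0$ with $f(a)<\inf f(A_0)+tf(c_0)$. Apply Lemma 3.8 with $q=a-tc_0$ and $O=\{y:p_k(y-q)<1/2\}$. By (3.6), $A_1\to A_0$ as $t\to0$. Thus the family of sets having an $f$-slice of $p_k$-diameter at most $1$ has dense interior. If $A$ lies in all these families, every minimizing sequence for $f$ on $A$ is Cauchy, so the minimum is attained.

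Next, $\operatorname{cl}(A_0+C)$ has empty interior for every $A_0\in\mathcal A$. Otherwise, for some $t$, the closure of the bounded set $(A_0+C)\cap\{e<t\}$ would contain a nonempty open set, and $Y$ would be normable by Kolmogorov's criterion.

Now fix an open set $O\subset Y$ and let
$$\mathcal Z=\{A\in\mathcal A:A\cap O\ne\emptyset,\ \operatorname{SuMin}(A)\cap O=\emptyset\}.$$
Let $A_0\in\mathcal Z$ and $a\in A_0\cap O$. There are points $q\in O\setminus\operatorname{cl}(A_0+C)$ arbitrarily near $a$. For such a point, separation gives $f\in C^+$ with $f(q)<\inf f(A_0)$. Adding a small positive multiple of $e$, we may assume $f\in\Theta^{st}$. By Lemma 3.8 and the first paragraph, $\mathcal Z$ is meager in some open neighborhood of $A_1$. By (3.6), $A_1$ can be taken arbitrarily near $A_0$.

Let $\mathcal W$ be the union of all open families in which $\mathcal Z$ is meager. We have shown that $\mathcal Z\subset\operatorname{cl}\mathcal W$. The Banach category theorem says that $\mathcal Z\cap\mathcal W$ is meager, and the boundary of $\mathcal W$ is nowhere dense. So $\mathcal Z$ is meager. Letting $O$ run through a countable base of $Y$ proves the lemma. ∎

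**Theorem 3.10** (Failure without a Norm). *Let $Y$ be a separable Fréchet space that is not normable, and let $\mathcal A$ be admissible. The typical $A\in\mathcal A$ is nowhere dualizable. Moreover, it satisfies*
$$c_0\in\operatorname{cl}\operatorname{cone}\big((\operatorname{SuMin}(A)\cap O)-\bar y\big) \tag{3.7}$$
*for every $\bar y\in\operatorname{SuMin}(A)$ and every open set $O\ni\bar y$.*

*Proof.* Put $\Psi_k=\{f\in Y^*:f(c_0)=1,\ |f|\le p_k\}$. Let $\mathcal R_k$ consist of the sets $A\in\mathcal A$ with the following property: whenever $\bar y$ minimizes some $f\in\Psi_k$ on $A$, there are $y\in A$ and $t>0$ with $p_k(y-\bar y-tc_0)\le t$.

Given $A_0\in\mathcal A$ and $t>0$, put
$$A_1=A_0+[0,tc_0],\qquad \sigma=\frac{t}{2+2p_k(c_0)}.$$
Let $A\in\mathcal A$ be $\{p_k\le\sigma\}$-close to $A_1$, and let $\bar y$ minimize $f\in\Psi_k$ on $A$. Write $\bar y=a+sc_0+v$ with $a\in A_0$, $s\in[0,t]$ and $p_k(v)\le\sigma$. Since $a\in A_1$, we have $f(\bar y)\le f(a)+\sigma$, and so $s\le2\sigma$. Choose $y\in A$ with $p_k(y-a-tc_0)\le\sigma$. Then
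$$p_k(y-\bar y-tc_0)\le2\sigma+2\sigma p_k(c_0)=t.$$
So $A_1$ is an interior point of $\mathcal R_k$. Letting $t\to0$ shows that $\mathcal R_k$ has dense interior.

The typical $A$ therefore lies in every $\mathcal R_k$ and satisfies the conclusion of Lemma 3.9. In particular, it has super minimizers. Each super minimizer $\bar y$ minimizes a functional that lies in $\Psi_k$ for all large $k$. Hence $c_0\in\operatorname{cl}\operatorname{cone}(A-\bar y)$. By convexity,
$$\operatorname{cone}(A-\bar y)=\operatorname{cone}((A\cap O)-\bar y).$$
Since $\operatorname{SuMin}(A)\cap O$ is dense in $A\cap O$, we obtain (3.7). Lemma 2.2(i) now shows that $A$ is nowhere dualizable. ∎

### 3.4. The dichotomy

**Theorem 3.11.** *Let $Y$ be a Banach space or a separable Fréchet space, ordered by a nonzero closed convex cone with a bounded base, and let $\mathcal A$ be admissible. If some member of $\mathcal A$ has an interior point, the typical $A\in\mathcal A$ is dualizable. Otherwise the typical $A\in\mathcal A$ is nowhere dualizable. In particular, the first alternative holds*

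(i) *for the bounded closed convex sets if and only if $Y$ is normable;*

(ii) *for the weakly compact convex sets if and only if $Y$ is isomorphic to a reflexive Banach space;*

(iii) *for the compact convex sets if and only if $\dim Y<\infty$.*

*Proof.* If some member has an interior point, then $Y$ is normable, and is a Banach space in any compatible norm. By admissibility, $\mathcal A$ contains all closed balls, and hence equals $\mathfrak B(Y)$. Theorem 3.3 applies.

If no member has an interior point, apply Theorem 3.5 when $Y$ is normable and Theorem 3.10 when it is not.

Finally, $Y$ has a bounded, a weakly compact, or a compact neighborhood of $0$ exactly when it is, respectively, normable, isomorphic to a reflexive Banach space, or finite dimensional. ∎

**Remark 3.12.** The alternative in Theorem 3.11 does not depend on the cone. By Lemma 2.6, the Mond–Weir theorems of [13] survive in every Banach space for regular problems with a bounded objective and a typical value set in $\mathfrak B(Y)$. In separable Fréchet spaces that are not normable, such as $\mathbb R^{\mathbb N}$ and $C^\infty[0,1]$, all four theorems typically fail at every super minimizer. Any dual for which strong duality holds must attain all super minimal values. So in these spaces no choice of dual can strengthen the conclusion of [8, 12] from "maximizer" to "super maximizer".
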